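# Fine-Tuning can Reverse Perfect Features, However Fast the Head Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar et al. (2022) proved that fine-tuning a two-layer linear network distorts its pretrained features, and left open the effect of layerwise learning rates. When the head learns $\lambda$ times faster than the features, their lower bound on the out-of-distribution (OOD) error decays like $\lambda^{-2}$. This suggests that a fast head can replace linear probing. We show that it cannot in general, and we determine how far their bound can be improved. First, after one correctly labeled example is added to any training set, fine-tuning can end at essentially any head permitted by the balancedness invariant. This gives the exact best and worst OOD error for small initial heads. Second, with perfect features and data of condition number $\kappa$, the worst-case error is $\Theta(\sqrt{\min(\lambda,\kappa)})$, so it *grows* with the head's learning rate. Third, for well-behaved principal angles, the ratio needed to imitate linear probing is $\lambda=\Theta(\kappa)$. Below this threshold, a Gaussian head can converge to nearly the *negative* of the correct head with probability close to $1/2$.

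## 1 Introduction

A pretrained model is usually adapted by attaching a random head and training all parameters. Kumar et al. (2022) showed that this can hurt OOD, because the features adapt to the head while the head is still wrong. In a two-layer linear network with perfect features, fine-tuning (FT) has positive OOD error. Linear probing (LP), and linear probing followed by fine-tuning (LP-FT), have none.

A common remedy is a larger learning rate for the head (Howard and Ruder, 2018). Kumar et al. motivate it from their theory, test it, and list its analysis as open. Let $\lambda$ be the ratio of the two learning rates. One expects a fast head to finish learning before the features move, so that FT with large $\lambda$ behaves like LP-FT.

We ask what FT can converge to in their model, for every $\lambda$, and obtain three answers.

1. **The invariant is the only constraint (Theorem 3.1).** Balancedness confines the final head to an explicit quartic surface, up to a term that vanishes with the initial head. The whole surface occurs. This identifies the best possible bounds on the final error that depend on the data only through its span.

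2. **A faster head has a worse worst case (Theorem 3.2).** With perfect features and a unit-norm target, the worst-case error is $\Theta(\sqrt{\min(\lambda,\kappa)})$. On the same instances LP has error $0$, and always predicting zero has error $1$.

3. **The threshold is the condition number (Theorem 3.3).** Suppose all principal angles between the features and the data are $45^\circ$. If $\lambda\ge C\kappa$, the error is $O(1/\lambda)$. But for every large $\lambda$ there is a training set with $\kappa=O(\lambda)$ on which about half of all Gaussian heads fail completely. They fit the data and learn nearly the negative of the target outside its span.

**Technical challenges.** The lower bound of Kumar et al. uses only conserved quantities. These cannot separate the correct head from its negative, and they do not say which solutions are reached. We have no closed form for the trajectory, and the features move a constant distance even as $\lambda\to\infty$, so linearization fails. We use a topological argument to show that solutions are reached. To show that the reversed solution attracts many heads, we bound the length of the trajectory.

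**Algorithmic implications.** No fixed learning rate ratio gives a random head the guarantee of LP-FT. Freezing the features while the head is trained works at every condition number. Slowing them down is guaranteed to work only if the slowdown is proportional to the condition number.

## 2 Setup

**Task and models.** We use the linear overparameterized setting of Kumar et al. The model is $x\mapsto v^\top Bx$, with head $v\in\mathbb R^k$ and feature extractor $B\in\mathbb R^{k\times d}$. The pretrained extractor $B_0$ has orthonormal rows. Labels are $y=w_\star^\top x$, without noise. The features are *perfect* if $w_\star=B_0^\top v_\star$ for some $v_\star$.

**Training data.** The rows of the data matrix $X$ span a subspace $S$ of dimension $m$, where $k<m<d-k$. Let $\kappa(X)$ be the ratio of the largest to the smallest nonzero eigenvalue of $X^\top X$. With $\Pi_S$ the projection onto $S$, put

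$$w_S=\Pi_Sw_\star,\qquad G=B_0\Pi_SB_0^\top,\qquad g=\text{smallest eigenvalue of }G.$$

We assume $w_S\ne0$. The eigenvalues of $G$ are the squared cosines of the principal angles between $S$ and the row space of $B_0$.

**Training methods.** For $\widehat L=\|X(B^\top v-w_\star)\|^2$ and $\lambda\ge1$, FT is the flow

$$\partial_tv=-\lambda\nabla_v\widehat L,\qquad \partial_tB=-\nabla_B\widehat L$$

started at $(v_0,B_0)$. It has a limit $(v_\infty,B_\infty)$ by Lemma A.1. We say that FT *fits the data* if $\widehat L=0$ there.

**Evaluation.** We take the OOD second moment to be the identity, so $L_{\rm ood}=\|B^\top v-w_\star\|^2$. Any other invertible second moment changes this by a factor between its extreme eigenvalues. Norms of matrices are operator norms unless marked otherwise.

**Known bounds.** With perfect features and $g>0$, LP and LP-FT have zero OOD error (Kumar et al., Proposition 3.7 and its proof). Their Theorem 3.3 bounds the error of FT from below when $\lambda=1$. Dividing $v$ and $w_\star$ by $\sqrt\lambda$ reduces general $\lambda$ to that case. For perfect features, the resulting bound is of order $\lambda^{-2}$.

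## 3 Theory: a fast head does not prevent distortion

### 3.1 Key intuitions

*1. The features can learn before the head does.* Consider an input direction with variance $\kappa$, on which the features and the target both have size about $\kappa^{-1/2}$. The head acts on this direction through small features, so it reduces the residual at a rate of order $\lambda$. The extractor acts through a head of order one, at a rate of order $\kappa$. If $\kappa\gg\lambda$, the extractor fits this direction using the random head.

*2. After that, the head cannot pass through zero.* Once the training loss is below that of the zero predictor, it stays below. For $k=1$ this fixes the sign of the head. For $k>1$, a sphere of initial heads around the origin keeps surrounding the origin, so it cannot contract to $v_\star$.

### 3.2 General result on where fine-tuning can end

FT never changes $B$ on $S^\perp$. If it fits the data and ends at head $v$, its OOD error is therefore

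$$\mathcal E(v)=\|\Pi_{S^\perp}(B_0^\top v-w_\star)\|^2 .$$

For perfect features, $\mathcal E(v)=(v-v_\star)^\top(I-G)(v-v_\star)$. Define

$$Q=\{v\in\mathbb R^k:\ v^\top Gv+\|v\|^4/\lambda=\|w_S\|^2\}.$$

The ray through a unit vector $u$ meets $Q$ at exactly one point, which we write as $\rho(u)u$.

**Theorem 3.1.** *If FT fits the data and $v_\infty$ has direction $u$, then*

$$\rho(u)^2\le\|v_\infty\|^2\le\rho(u)^2+\|v_0\|^2. \tag{1}$$

*Conversely, let $X_0$ be any training set that spans $S$.*

*(a) Zero head, imperfect features. Suppose that $g>0$ and that LP cannot fit $X_0$ exactly. For every $v\in Q$, one example from $S$ can be added to $X_0$ so that FT from $v_0=0$ fits the data and ends at $v_\infty=v$.*

*(b) Nonzero head, perfect features. For every $\sigma>0$, one example from $S$ can be added to $X_0$ so that FT fits the data from every head of norm $\sigma$, and $v_0\mapsto v_\infty/\|v_\infty\|$ maps these heads continuously onto the unit sphere.*

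**Proof sketch.** Inequality (1) follows from balancedness. The added example keeps the head away from zero. Time then provides a homotopy of maps between spheres, and a map homotopic to the identity is onto. Full proofs are in Appendix A.

**The best possible bounds.** Consider all runs that fit a training set spanning $S$. In case (a), their OOD errors form exactly the set $\mathcal E(Q)$. In case (b), the set of their errors converges to $\mathcal E(Q)$ as $\sigma\to0$.

The bound of Kumar et al. depends on the data only through $S$. For the final error of such runs from small heads, it can be raised to $\min_Q\mathcal E$ and no further, on each of these instances. Likewise, no upper bound of this type can be below $\max_Q\mathcal E$.

For example, take perfect features with $\lambda=1$, $\|w_\star\|=1$, $G=I/2$ and $k\ge2$, and let $\sigma\to0$. Their bound is $1/(32k)$. Here $Q$ is the sphere of radius $2^{-1/2}$, so the true range of errors is

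$$\left[\tfrac12(1-2^{-1/2})^2,\ \tfrac12(1+2^{-1/2})^2\right]\approx[0.043,\ 1.457].$$

### 3.3 Worst-case OOD error

Fix dimensions with $k\ge2$. Let $W(\lambda,\kappa)$ be the supremum of the final OOD error of FT over instances with perfect features, $g>0$, $\|w_\star\|=1$, $\|v_0\|\le1$ and $\kappa(X)\le\kappa$. LP and LP-FT have zero error on all these instances.

**Theorem 3.2.** *There are universal constants $c,C>0$ such that, for all $\lambda,\kappa\ge1$,*

$$c\sqrt{\min(\lambda,\kappa)}\le W(\lambda,\kappa)\le C\sqrt{\min(\lambda,\kappa)}.$$

The surface $Q$ extends to distance about $\lambda^{1/4}$ along features that barely appear in $S$, and Theorem 3.1 lets the head reach that far. So fine-tuning perfect features can be arbitrarily worse than ignoring them: the minimum-norm interpolant has error at most $1$.

These large errors occur on an open set of heads, and hence with positive probability under Gaussian initialization. We do not bound that probability from below. The next theorem gives a failure with constant probability.

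### 3.4 A fast head vs. linear probing: a sharp threshold

**Theorem 3.3.** *Let the features be perfect with $\|w_\star\|=1$, and let $0<a\le1\le R$.*

*(a) If $g>0$, $\|v_0\|\le R$ and $\lambda\ge1536R^4\kappa(X)/g$, then FT fits the data and its final OOD error is at most $112R^2/(\lambda g)$.*

*(b) There are $\lambda_0$ and $C$, depending only on $a$ and $R$, with the following property. For every $k\ge1$ and $\lambda\ge\lambda_0$, there is an instance with $G=I/2$ and $\kappa(X)=5\cdot10^5(R/a)^4\lambda$ on which, from every head with $\|v_0\|\le R$ and $v_0^\top v_\star\le-a$, FT fits the data and*

$$\|v_\infty+v_\star\|\le C\lambda^{-1/2}\log^2\lambda.$$

*Moreover, $L_{\rm ood}\ge1/2$ at every time along these trajectories.*

**Interpretation.** In (b), the final model predicts approximately $-w_\star^\top x$ for $x\in S^\perp$. Its error tends to $2$ as $\lambda\to\infty$, whereas the earlier lower bound tends to $0$. Early stopping never beats the minimum-norm interpolant, whose error here is $1/2$.

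For any fixed centered isotropic Gaussian initialization, taking $a$ small and $R$ large makes the condition on $v_0$ hold with probability arbitrarily close to $1/2$. The training set does not depend on the sampled head. So for $g\ge1/2$, a ratio $\lambda$ of order $\kappa$ is necessary and sufficient for small error with high probability on all training sets of condition number at most $\kappa$.

**Sampled data.** By Lemma A.2, the limit in (b) is continuous in $X^\top X$, uniformly over the compact set of heads. The bound on $\|v_\infty+v_\star\|$, with $C$ doubled, therefore holds with high probability for sufficiently many independent samples from the corresponding Gaussian on $S$. This distribution satisfies the ID subspace assumption of Kumar et al.

## 4 Related work and discussion

**Feature distortion and layerwise learning rates.** The model, the invariance of $B$ on $S^\perp$, and the use of balancedness to bound OOD error are due to Kumar et al. (2022). Ren et al. (2023) and Tomihari and Sato (2024) study how the initial head affects feature change. Pang et al. (2026) analyze layerwise learning rates over the first two gradient steps. Boursier and Flammarion (2026) prove that an infinitely fast head preserves pretrained features in a ReLU model with isotropic inputs. Theorem 3.3 quantifies, in the linear model, how fast a head must be to obtain such protection.

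**Sign obstructions.** The closest precedent for reversal is Kunin et al. (2024), who build on Azulay et al. (2021). They observe that a single linear neuron has two branches of minima, one for each sign of the head, and they compute the basins for whitened data. For $k\ge2$ the surface $Q$ is connected, so we must also show that the head does not travel around the origin. Nurisso et al. (2024) show that conservation laws fix the sign of an output weight that outweighs its incoming weights. In Theorem 3.3(b) the imbalance goes the other way, and the conservation law allows the sign to change.

**Conservation laws and convergence.** Balancedness appears in Du et al. (2018) and Arora et al. (2018). Marcotte et al. (2023) study whether the known conservation laws are complete, and Nguyen and Montúfar (2026) note that they need not determine the limit. Theorem 3.1 concerns which limits are attained when the target, the pretrained features and the data span are all fixed. Two of our tools are standard. Convergence after beating the zero predictor is the deficiency margin idea of Arora et al. (2019). Bounding path length by the decrease in loss goes back to Łojasiewicz (1984); see also Oymak and Soltanolkotabi (2019).

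## 5 Conclusion

For small initial heads, the conserved quantities behind the feature distortion theorem capture everything that the span of the data implies about the final head. They permit reversed and arbitrarily large predictions, and both occur. A faster head excludes these outcomes only when its speed is matched to the condition number.

Our results concern gradient flow in two-layer linear networks, and we make no empirical claim about deep networks. We leave open whether error of order $\sqrt\lambda$ can occur with constant probability for perfect features, and whether an exactly zero head can reverse perfect features.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.
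- S. Azulay et al. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. ICML, 2021.
- E. Boursier, N. Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
- J. Howard, S. Ruder. Universal language model fine-tuning for text classification. ACL, 2018.
- A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. arXiv:2202.10054, 2022.
- D. Kunin et al. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS, 2024.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna, 1984.
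- S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. NeurIPS, 2023.
- K. Nguyen, G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- M. Nurisso, P. Leroy, F. Vaccarino. Topological obstruction to the training of shallow ReLU neural networks. NeurIPS, 2024.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML, 2019.
- T. Pang et al. Balancing learning rates across layers: Exact two-step dynamics and optimal scaling in linear neural networks. arXiv:2606.00340, 2026.
- Y. Ren et al. How to prepare your task head for finetuning. arXiv:2302.05779, 2023.
- A. Tomihari, I. Sato. Understanding linear probing then fine-tuning language models from NTK perspective. arXiv:2405.16747, 2024.

## A Proofs for Section 3

### A.1 Preliminaries

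We use two classical facts.

- A bounded trajectory of the gradient flow of a real-analytic function converges to a critical point (Łojasiewicz, 1984).
- A continuous map of the unit sphere of $\mathbb R^k$ to itself that is homotopic to the identity is onto (Hatcher, 2002, §2.2; the case $k=1$ is immediate).

Put $\eta=1/\lambda$. In an orthonormal basis of $S$, let $A\in\mathbb R^{k\times m}$ and $H\in\mathbb R^{m\times m}$ be the restrictions of $B$ and $X^\top X$ to $S$, and view $w_S$ as a vector in $\mathbb R^m$. Then $A_0A_0^\top=G$. Scaling $X$ only rescales time, so we assume $I\preceq H\preceq\kappa I$. Define

$$e=A^\top v-w_S,\qquad r=He,\qquad \ell=e^\top He,$$

so that $\|e\|^2\le\ell\le\|r\|^2\le\kappa\ell$. After rescaling time, FT is

$$\dot v=-Ar,\qquad \dot A=-\eta\,vr^\top,$$

and $B$ is constant on $S^\perp$. Differentiation shows that $AA^\top-\eta vv^\top$ is constant. Hence

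$$AA^\top=G+\eta(vv^\top-v_0v_0^\top),\qquad \|A^\top v\|^2=v^\top Gv+\eta\big(\|v\|^4-(v^\top v_0)^2\big). \tag{2}$$

Let $z=(\|\dot v\|^2+\eta\|v\|^2\|r\|^2)^{1/2}$. Then $\dot\ell=-2z^2\le-2\eta\|v\|^2\ell$, so the loss decays exponentially while $\|v\|$ is bounded below. Since $z\ge\sqrt\eta\,\|v\|\|r\|$, whenever $v,r\ne0$ we have

$$\|\dot v\|\le z=\frac{-\dot\ell}{2z}\le\frac{\sqrt{\lambda\ell}}{\|v\|\|r\|}\Big(-\frac{d}{dt}\sqrt\ell\Big). \tag{3}$$

**Lemma A.1.** *FT converges, and in the limit either $v=0$ or $e=0$.*

*Proof.* The loss decreases, so $A^\top v$ is bounded. By (2), so are $v$ and $A$. In the variables $(v,\sqrt\lambda A)$, FT is the gradient flow of the polynomial $\ell/2$. It therefore converges to a point where $vr^\top=0$. ∎

Let $\ell_\varnothing=w_S^\top Hw_S$ be the loss of the zero predictor.

**Lemma A.2.** *Suppose $\ell(T)<\ell_\varnothing$ for some $T$. Then $v(t)\ne0$ for $T\le t\le\infty$, and FT fits the data. Near the given $(v_0,H)$, the head $v(t)$ is jointly continuous in $(v_0,H)$ and $t\in[0,\infty]$.*

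*Proof.* For $t\ge T$ we have $\|H^{1/2}A^\top v\|\ge\sqrt{\ell_\varnothing}-\sqrt{\ell(T)}>0$. Since $A$ is bounded, $\|v\|$ is bounded below. These bounds are uniform in a neighborhood of $(v_0,H)$. So $\ell$ decays at a uniform exponential rate, and (3) gives $\|v(t)-v_\infty\|=O(\sqrt{\ell(t)})$ uniformly. Continuity at finite times thus extends to $t=\infty$. ∎

For perfect features, write $\delta=v-v_\star$ and $\Delta=A-A_0$. Then

$$e=A^\top\delta+\Delta^\top v_\star=A_0^\top\delta+\Delta^\top v. \tag{4}$$

**Lemma A.3.** *Let the features be perfect, with $\|v_\star\|=1$, $\|v_0\|\le R$ and $R\ge1$. Put $\Phi=\|\delta\|^2+\lambda\|\Delta\|_F^2$. For $0<t\le t_0:=\lambda/(2\kappa R^2)$, we have $\Phi(t)\le8R^2$ and $\ell(t)\le12R^2/t$.*

*Proof.* By (4) and $\|r\|^2\le\kappa\ell$,

$$\dot\Phi=-2r^\top(e+\Delta^\top\delta)\le-\ell+\kappa\|\Delta\|^2\|\delta\|^2\le-\ell+\eta\kappa\Phi^2/4.$$

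Since $\Phi(0)\le4R^2$, comparison with $\dot\phi=\eta\kappa\phi^2/4$ gives $\Phi\le8R^2$ up to time $t_0$. Integrating the display gives

$$t\,\ell(t)\le\int_0^t\ell\le4R^2+16\eta\kappa R^4t_0=12R^2.\qquad ∎$$

### A.2 Where fine-tuning can end (Theorem 3.1)

**Inequality (1).** Let $s=\|v_\infty\|^2$ and $F(x)=x\,u^\top Gu+\eta x^2$. The function $F$ is increasing on $x\ge0$, and $F(\rho(u)^2)=\|w_S\|^2$. By (2),

$$F(s)-\eta s(u^\top v_0)^2=\|w_S\|^2,$$

so $s\ge\rho(u)^2$. If $s<\|v_0\|^2$, the upper bound is immediate. Otherwise it follows from $F(s-\|v_0\|^2)\le F(s)-\eta s\|v_0\|^2\le\|w_S\|^2$.

For the converse, scale $X_0$ so that its matrix $H_0$ satisfies $I\preceq H_0\preceq hI$, where $h=\kappa(X_0)$. Adding an example $x$ gives $H=H_0+xx^\top$.

**Part (a).** By hypothesis, $w_S$ and the rows of $A_0$ are linearly independent. Fix $b>\|A_0H_0w_S\|$. For unit $u\in\mathbb R^k$, choose $x(u)$ affine in $u$ with $A_0x(u)=bu$ and $w_S^\top x(u)=1$. After adding this example,

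$$\dot v(0)=A_0Hw_S=A_0H_0w_S+bu\ne0.$$

Shrinking the first summand to zero shows that $u\mapsto\dot v(0)/\|\dot v(0)\|$ is homotopic to the identity.

Since $\ell(0)=\ell_\varnothing$ and $\dot\ell(0)<0$, Lemma A.2 applies for every $T>0$. Also, $v(t)/t\to\dot v(0)$ uniformly in $u$ as $t\to0$. Thus $v(t)/\|v(t)\|$ is a homotopy from the map above to $u\mapsto v_\infty/\|v_\infty\|$, which is therefore onto. By (1), every point of $Q$ is a final head.

**Part (b).** The vector $w_S$ lies in the row space of $A_0$, and $m>k$. So there is a unit vector $n\in S$ with $A_0n=0$ and $w_S^\top n=0$. Set

$$M=\|w_S\|+2\sigma\|G\|^{1/2}+3\sigma^2\sqrt\eta,\qquad \tau^2=\frac{2hM^2}{\|w_S\|^2},\qquad K=\frac{100\lambda hM^4}{\sigma^4\|w_S\|^2}.$$

Add the example $x=\sqrt K\,n+\tau w_S/\|w_S\|$. Then $\ell_\varnothing>2hM^2$, and

$$\kappa(X)\le h+\tau^2+K. \tag{5}$$

Let $\|v_0\|=\sigma$. Consider the initial period during which $\|v-v_0\|\le\sigma/2$ and $\ell\ge2hM^2$. During it, (2) gives $\|e\|\le M$. Since $e(0)\perp n$,

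$$\ell(0)\le(h+\tau^2)M^2\le3hM^4/\|w_S\|^2.$$

The top eigenvalue of $H$ is at least $K$. By interlacing, all others are at most $h$. Hence $\|r\|^2\ge K(\ell-h\|e\|^2)\ge K\ell/2$. By (3), the head travels at most

$$\sigma^{-1}\sqrt{8\lambda\ell(0)/K}\le\sqrt{0.24}\,\sigma<\sigma/2.$$

The loss decays exponentially during this period. It therefore falls to at most $2hM^2<\ell_\varnothing$ in finite time, with the head still nonzero. By Lemma A.2, FT fits the data and $v(t)\ne0$ on $[0,\infty]$.

Writing $v_0=\sigma u$, we see that $v(t)/\|v(t)\|$ is a homotopy from the identity to $u\mapsto v_\infty/\|v_\infty\|$. This map is therefore onto. ∎

### A.3 Worst-case OOD error (Theorem 3.2)

**Upper bound.** If $v_\infty=0$, the error is $1$. Otherwise FT fits the data, and the error is at most $(1+\sqrt s)^2$, where $s=\|v_\infty\|^2$.

Equation (2) gives $\eta(s^2-s)\le1$, so $s\le1+\sqrt\lambda$.

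Next, Lemma A.3 with $R=1$ gives $\|v(t_0)\|\le1+\sqrt8$ and $\ell(t_0)\le24\kappa/\lambda$. By (3),

$$\frac d{dt}\|v\|^2\le-2\sqrt\lambda\,\frac d{dt}\sqrt\ell,$$

and this also holds when $v=0$. Integrating from $t_0$ gives $s\le(1+\sqrt8)^2+2\sqrt{24\kappa}$.

**Lower bound.** Every $0\prec G\prec I$ is realized by an extractor with blocks $[G^{1/2}\ \ 0]$ on $S$ and $[(I-G)^{1/2}\ \ 0]$ on $S^\perp$. Take $v_\star=(1,0,\dots,0)$, and let $X_0$ be an orthonormal basis of $S$. Put $\nu=\min(\lambda,\kappa)/(2\cdot10^5)$.

If $\nu\ge1$, take $G=\eta\,\mathrm{diag}(\nu,\frac12,\dots,\frac12)$ and apply Theorem 3.1(b) with $\sigma=1$. Here $\|w_S\|^2=\eta\nu$ and $M\le6\sqrt{\eta\nu}$. So (5) gives

$$\kappa(X)\le73+129600\,\nu\le\kappa.$$

Some unit head ends in the direction $u=(0,1,0,\dots,0)$. The equation $\rho(u)^4+\rho(u)^2/2=\nu$ gives $\rho(u)^2\ge\sqrt\nu/2$. By (1), the error is at least $(1-\eta/2)\rho(u)^2\ge\sqrt\nu/4$.

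If $\nu<1$, a constant lower bound suffices. Take $X=X_0$, $v_0=0$ and $G=\eta I/16$. Lemma A.1 and (2) give $\|v_\infty\|\le1/2$, so the error is at least $1/8$. ∎

### A.4 Above the threshold (Theorem 3.3(a))

The hypothesis gives $\eta R^2/g\le1/1536$. So $AA^\top\succeq(g/2)I$ by (2). Put $\xi=\Delta^\top v_\star$ and $p=v^\top v_\star$. By (4),

$$\|\delta\|^2\le\frac4g\big(\ell+\|\xi\|^2\big). \tag{6}$$

We control $\xi$ through $\Psi=\|\xi\|^2+\eta p\|\delta\|^2$. We have $\dot\xi=-\eta pr$ and $\frac d{dt}\|\delta\|^2=-2\ell+2\xi^\top r$. The terms in $\xi^\top r$ cancel, leaving

$$\dot\Psi=-2\eta p\ell+\eta\dot p\|\delta\|^2.$$

Let $t_1=768R^2/g$, which is at most $t_0$. Lemma A.3 gives $\ell(t_1)\le g/64$ and $\|\xi(t_1)\|^2\le8\eta R^2$. By (6), $\|\delta(t_1)\|<1/2$, and so $\Psi(t_1)\le9\eta R^2$.

After $t_1$, as long as $\|\delta\|\le1/2$, both $p$ and $\|v\|$ are at least $1/2$. Using (6) and $4z/g\le1+4z^2/g^2$,

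$$\dot\Psi\le-\eta\ell+\frac{4\eta}gz(\ell+\Psi)\le\frac{4\eta}{g^2}z^2\ell+\frac{4\eta}gz\Psi.$$

Because $\dot\ell=-2z^2$, the first term on the right integrates to at most $\eta\ell(t_1)^2/g^2\le\eta$. By (3),

$$\frac{4\eta}g\int z\le\frac8g\sqrt{\eta\ell(t_1)}\le1.$$

Grönwall's inequality gives $\Psi\le28\eta R^2$. Then (6) gives

$$\|\delta\|^2\le4\ell/g+112\eta R^2/g\le\tfrac1{16}+\tfrac{112}{1536}<\tfrac14 .$$

So the condition $\|\delta\|\le1/2$ never fails. Hence $\ell\to0$, and the final error is at most $\|\delta_\infty\|^2\le112R^2/(\lambda g)$. ∎

### A.5 Below the threshold (Theorem 3.3(b))

**The instance.** Take $m=k+1$ and $d=2k+2$, and index the coordinates of $S$ by $0,\dots,k$. Set

$$K=5\cdot10^5(R/a)^4,\quad \kappa=K\lambda,\quad \Lambda=360R^2,\quad y_0=\sqrt{\Lambda/\kappa},\quad y_1=\sqrt{1/2-y_0^2},$$

$$A_0=\begin{pmatrix}y_0&y_1&0\\0&0&I_{k-1}/\sqrt2\end{pmatrix},\qquad H=\mathrm{diag}(\kappa,1,\kappa I_{k-1}),\qquad v_\star=(1,0,\dots,0).$$

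Let $B_0$ equal $[I_k/\sqrt2\ \ 0]$ on $S^\perp$. Then $B_0$ has orthonormal rows, $G=I/2$, and $w_S=(y_0,y_1,0)$.

Write $v=(p,v_\perp)$, where $p=v^\top v_\star$. Write $A=[N\ \ P]$, where $N$ has two columns, and split $r=(r_N,r_P)$ accordingly. Then $r_P=\kappa P^\top v$. If $k=1$, the blocks $v_\perp$ and $P$ are empty.

Let $L=\log\lambda$. Implied constants depend only on $a$ and $R$, and $\lambda$ is large in terms of them.

**Step 1: The head moves to the negative axis.** Let $t_1=2L/\kappa$. Since $\ell(0)=O(\kappa)$, on $[0,t_1]$ we have

$$\|r\|=O(\kappa),\qquad \|v-v_0\|\le\sqrt{t_1\ell(0)/2}=O(\sqrt L),\qquad \|\Delta\|\le\eta\int\|v\|\|r\|=O(\eta L^{3/2}).$$

The middle bound is Cauchy–Schwarz applied to $\int z$. By (4),

$$\dot\delta=-A_0HA_0^\top\delta-A_0H\Delta^\top v-\Delta r=-\mathrm{diag}\big(\Lambda+y_1^2,\tfrac\kappa2I\big)\delta+O(\kappa\eta L^2).$$

Variation of constants gives $p=p(0)+O(\eta L^3)$ on $[0,t_1]$, and $\|v_\perp(t_1)\|=O(\eta L^3)$. Therefore $e(t_1)=(p(0)-1)w_S+O(\eta L^3)$, and

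$$\sqrt{\ell(t_1)}\le2R\sqrt{\Lambda+1/2}+O(\sqrt\eta L^3)\le3R\sqrt\Lambda.$$

From now on $\ell=O(1)$. So for $t\ge t_1$, equation (2) gives

$$\|v\|=O(1),\qquad AA^\top=I/2+O(\eta),\qquad\|A\|\le1. \tag{7}$$

**Step 2: The features fit coordinate 0 before the head changes sign.** Consider the period after $t_1$ during which $\|v-v(t_1)\|\le a/4$ and $\ell\ge\Lambda/20$. During it, $p\le-a/2$ and $\|v\|\le2R$. Hence $e_1^2\le9R^2\le\ell/2$, and

$$\|r\|^2\ge\kappa(\ell-e_1^2)\ge\kappa\ell/2.$$

By (3), the head travels at most $a^{-1}\sqrt{72R^2\Lambda/K}<a/4$. The loss decays exponentially in this period. So there is a finite $t_2\ge t_1$ with $\ell(t_2)\le\Lambda/20$ and $p\le-a/2$ on $[t_1,t_2]$.

For $t\ge t_2$ we have $|e_0|\le\sqrt{\ell/\kappa}\le y_0/2$, so $(A^\top v)_0\ge y_0/2$. Together with (7) and $y_0\le a$, this shows

$$\|v\|\ge y_0/2\qquad\text{for all }t\ge t_1. \tag{8}$$

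In particular, FT fits the data.

**Step 3: The remaining trajectory is short.** Let $q=\|v\|\|r\|/\sqrt\ell$, so that $q\ge\|v\|\ge y_0/2$. We have

$$H^{1/2}e=\big(\sqrt\kappa e_0,\ (A^\top v)_1-y_1,\ \sqrt\kappa P^\top v\big).$$

The triangle inequality gives $|\sqrt\ell-y_1|\le\|v\|+\|r\|/\sqrt\kappa$. By (8) and $\sqrt\ell\le3R\sqrt\Lambda$,

$$\frac{\|r\|}{\sqrt\kappa}=\frac{y_0\|r\|}{\sqrt\Lambda}\le\frac{2\|v\|\|r\|}{\sqrt\Lambda}\le6Rq.$$

Thus $|\sqrt\ell-y_1|+y_0\le9Rq$. Now (3) yields

$$\int_{t_1}^\infty z\,dt\le9R\sqrt\lambda\int_0^{3R\sqrt\Lambda}\frac{dx}{|x-y_1|+y_0}=O(\sqrt\lambda L). \tag{9}$$

**Step 4: The block $P$ barely moves.** Let $\Gamma=I/2-P^\top P$. From $\dot P=-\eta vr_P^\top$ and $r_P=\kappa P^\top v$, we get $\dot\Gamma=(2\eta/\kappa)r_Pr_P^\top$. Define

$$D(t)=\eta+\|\Gamma(t_1)\|+\frac{2\eta}\kappa\int_{t_1}^t\|r_P\|^2.$$

Then $D\ge\eta+\|\Gamma\|$, and $D(t_1)=O(\eta L^{3/2})$ by Step 1. By (7),

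$$P^\top NN^\top P=P^\top AA^\top P-(P^\top P)^2=P^\top P\,\Gamma+O(\eta),$$

so $\|P^\top N\|=O(\sqrt D)$.

While $D\le1/4$, we have $P^\top P\succeq I/4$. The identity $P^\top\dot v=-P^\top Pr_P-P^\top Nr_N$ then gives

$$\|r_P\|=O\big(\|\dot v\|+\sqrt D\|r\|\big)=O\Big(z+\frac{\sqrt{\lambda D}}{\|v\|}z\Big). \tag{10}$$

By (8), $\|v\|^{-2}=O(\kappa)$. Hence $\dot D=(2\eta/\kappa)\|r_P\|^2=O(Dz^2)$. Since $\int_{t_1}^\infty z^2\le\ell(t_1)/2=O(1)$, Grönwall's inequality gives $D=O(\eta L^{3/2})$. So the condition $D\le1/4$ never fails.

By (7) and (10), $\|\dot P\|=\eta\|v\|\|r_P\|=O(\eta L^{3/4}z)$. Integrating with (9), and adding the change from Step 1, we obtain

$$\|P(t)-P(0)\|=O(\sqrt\eta L^2)\qquad\text{for all }t.$$

**Step 5: The sign never changes.** Since $P(0)^\top v=v_\perp/\sqrt2$, Step 4 gives

$$\|v_\perp\|\le\sqrt2\,\|P^\top v\|+O(\sqrt\eta L^2)\|v\|. \tag{11}$$

For $t\ge t_2$, (8) gives

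$$\|P^\top v\|\le\sqrt{\ell/\kappa}\le y_0/\sqrt{20}\le\|v\|/\sqrt5.$$

So $\|v_\perp\|\le\frac34\|v\|$, and $p$ is bounded away from zero. With Steps 1 and 2, this shows that $p<0$ at all times and in the limit. Consequently $L_{\rm ood}\ge\frac12\|v-v_\star\|^2\ge\frac12$ throughout.

In the limit $P^\top v=0$, so (11) gives $\|v_\perp\|=O(\sqrt\eta L^2)$. Also $\|A^\top v\|^2=\|w_S\|^2=1/2$, so (2) gives $\|v_\infty\|^2=1+O(\eta)$. Since $p<0$, we conclude that $v_\infty=-v_\star+O(\lambda^{-1/2}\log^2\lambda)$. ∎
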